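# THE PRICE OF A FAILED SENSOR: EXACT APERTURE AND ASYMPTOTIC SENSOR COUNT FOR NOISELESS INTERPOLATION OF POSITIVE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex feasibility search can interpolate a nested array from one snapshot of positive sources. We ask what it costs to keep this guarantee for every configuration of $K$ sources when any $r$ sensors fail. Measurements are noiseless, sensors lie on the half-wavelength grid, failed positions are known, and the reference sensor survives. We prove that the smallest possible aperture is exactly $(2r+1)K$ and that the uniform linear array attains it. As $K$ and $r$ both grow, however, half of its sensors are redundant. An explicit sparse array of the same aperture succeeds with $(1+o(1))rK$ sensors, and every array needs more than $(r+1)K$. Both lower bounds hold for all recovery methods, regularized or not.

**Index Terms—** Sparse Array Interpolation, Positivity, Sensor Failures, Toeplitz Completion.

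## 1. INTRODUCTION

Sparse arrays such as the nested array [1] cover a large aperture with few sensors. From a single snapshot, the missing measurements can be filled in by low-rank Toeplitz completion [2]. Hücümenoğlu, Sarangi, Rajamäki and Pal [3] showed that the rank objective can be dropped for positive sources, because only one positive semidefinite (PSD) Toeplitz matrix fits the data. Their proof rests entirely on a run of consecutive sensors starting at the origin. A single failure can break this run.

Sensor failures have been studied through their effect on the difference coarray [4], whose use requires many snapshots. Convex single-snapshot guarantees with missing or corrupted entries typically assume random positions and separated sources [5, 6]. Worst-case positions are understood for consecutive samples when the recovery method enforces sparsity [7–9]. To our knowledge, neither the failure tolerance of the feasibility search nor the best array for this purpose has been determined.

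**Contributions:** In the noiseless model of Section 2, we find the exact minimum aperture for all $K$ and $r$ (Theorems 1 and 2). We also find the minimum number of sensors up to a factor $1+o(1)$ as $\min(K,r)\to\infty$ (Theorems 1 and 4). This halves the count obtainable from [7–9], so it appears to be new even for methods that know $K$. The array consists of an inner uniform linear array (ULA) and outer sensors at the entries of a multiplication table. It comes from a structure theorem (Theorem 3): an error that is visible at few inner sensors is supported on the multiples of one large integer.

## 2. PROBLEM FORMULATION

We write $[a,b]$ for an interval of integers. An array is a set $\mathbb S\subseteq[0,N-1]$ of positions in half wavelengths, containing the reference sensor $0$. Its aperture is $\max\mathbb S$. We assume $N>K\ge1$.

A *scene* consists of at most $K$ sources with amplitudes $x_k>0$ and arbitrary distinct frequencies $\omega_k\in\mathbb R/2\pi\mathbb Z$. It produces
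$$y(t)=\sum_k x_ke^{jt\omega_k},\qquad \mathbf y_{\rm full}=[y(0),\dots,y(N-1)]^T.$$
Let $\mathcal T_N(\mathbf u)$ be the Hermitian Toeplitz matrix with first column $\mathbf u$. After a known set $\mathbb E\subseteq\mathbb S\setminus\{0\}$ of sensors fails, the search of [3] becomes
$$\text{find }\ \mathcal T_N(\mathbf u)\succeq\mathbf 0\quad\text{subject to}\quad u_t=y(t),\ \ t\in\mathbb S\setminus\mathbb E.\tag{FEAS+}$$

**Definition.** The array is *$(K,r)$-robust* if $\mathbf u=\mathbf y_{\rm full}$ is the only solution of (FEAS+) for every scene and every $|\mathbb E|\le r$. It is *$(K,r)$-identifiable* if, for every $|\mathbb E|\le r$, any two scenes that agree on $\mathbb S\setminus\mathbb E$ have the same $\mathbf y_{\rm full}$.

Identifiability is necessary for any method to succeed, including rank minimization. In particular, robust arrays are identifiable.

### 2.1. Review of Known Guarantees

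The proof of [3, Theorem 2] shows that an array containing $[0,K]$ is $(K,0)$-robust.

For $r>0$, the closest result is the minimum distance of sparse interpolation codes [8], [9, Theorem 3], which follows the argument of Donoho and Stark [7]. Two different scenes differ somewhere among any $2K$ consecutive positions. Applied to $[-(2r+1)K,(2r+1)K]$ with conjugate symmetry, this makes the ULA $[0,(2r+1)K]$ identifiable. It does not give robustness, since a competing solution of (FEAS+) may have full rank.

Da Costa and Chi [10, Theorem 2] build certificates from sets of $K+1$ integers whose pairwise differences are all observed. Uniqueness needs more than this condition. For example, $\mathbb S=\{0,2\}$ meets it for $K=1$ but confuses $\omega=0$ with $\omega=\pi$. Aliasing of this kind is the main difficulty in the following question.

**(Q):** *What are the smallest aperture and the fewest sensors of a $(K,r)$-robust array, and could regularization reduce either?*

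## 3. THE PRICE IN APERTURE: POSITIVITY MATCHES EVERY REGULARIZER

We begin with limits that apply to all methods. The first uses the comb example of [7–9].

**Theorem 1.** *Every $(K,r)$-identifiable array satisfies*
$$\max\mathbb S\ge(2r+1)K\qquad\text{and}\qquad|\mathbb S|\ge(r+1)K+1.$$

*Proof.* Place $K$ unit sources at the frequencies $2k\pi/K$, or at the frequencies $(2k+1)\pi/K$. These two scenes differ exactly at the odd multiples of $K$. Hence $\mathbb S$ contains at least $r+1$ odd multiples of $K$, which gives the first bound.

Now let $q=2K+1$ and $a\in[1,K]$. Give the frequency $2\pi l/q$, $l\in[-K,K]$, the weight $\sin(2\pi al/q)$. The weights are odd in $l$, so their positive and negative parts form two scenes. These differ exactly at $t\equiv\pm a\pmod q$, so $\mathbb S$ contains at least $r+1$ such positions. The $K$ sets of positions obtained in this way are disjoint and exclude $0$. $\square$

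To prove robustness, we must handle competitors with any number of sources. Call
$$h(t)=\sum_{l=1}^n c_le^{jt\omega_l},\qquad t\in\mathbb Z,$$
a *$K$-ambiguity* if $n\ge1$, the $\omega_l$ are distinct, the $c_l$ are real and nonzero, at most $K$ of them are negative, and $h(0)=0$. Its support $F=\{t:h(t)\ne0\}$ satisfies $F=-F$ and $0\notin F$.

By Carathéodory's theorem [11], the first column of any PSD Toeplitz matrix is a finite positive combination of exponentials. If $\mathbf u\ne\mathbf y_{\rm full}$ solves (FEAS+), their difference therefore extends to a $K$-ambiguity that vanishes on $\mathbb S\setminus\mathbb E$. Thus $\mathbb S$ is $(K,r)$-robust provided that
$$|F\cap\mathbb S|\ge r+1\quad\text{for every $K$-ambiguity.}\tag{1}$$

Given $h$, define vectors in $\mathbb C^n$ and a nondegenerate Hermitian form by
$$\mathbf v_t=(e^{jt\omega_l})_{l=1}^n,\qquad\langle\mathbf z,\mathbf z'\rangle=\sum_lc_lz_l\overline{z'_l}.$$
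Then $\langle\mathbf v_a,\mathbf v_b\rangle=h(a-b)$. Any $n$ consecutive vectors $\mathbf v_t$ form a basis, by the Vandermonde determinant.

Call $J\subset\mathbb Z$ *isotropic* if no difference of two of its elements lies in $F$. Its *rank* is the dimension of $\operatorname{span}\{\mathbf v_t:t\in J\}$. The next lemma combines the ideas behind the inertia bound for graphs [12] and the shift bound for cyclic codes [13].

**Lemma 1.** *For every $K$-ambiguity:*

*(a) An isotropic set has rank at most $K$.*

*(b) If $f\in F$, there are no integers $t_0,\dots,t_K$ such that $t_b-t_a\notin F$ and $t_b-t_a+f\notin F$ for all $a<b$.*

*(c) $F\cap[1,K]\neq\emptyset$.*

*Proof.* (a) The form vanishes on the span. Hence a vector in the span that is zero in all coordinates with $c_l<0$ is itself zero. Projection onto these at most $K$ coordinates is therefore injective on the span.

(b) Such integers would form an isotropic set. The matrix with entries $\langle\mathbf v_{t_b+f},\mathbf v_{t_a}\rangle$ would be triangular with diagonal $h(f)\ne0$. The set would then have rank $K+1$, contradicting (a).

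(c) Otherwise $[0,K]$ is isotropic. Its rank is $\min(K+1,n)$, so $n\le K$. Then $\mathbf v_0$ is orthogonal to the basis $\mathbf v_0,\dots,\mathbf v_{n-1}$, which is impossible. $\square$

**Theorem 2.** *Let $f$ be the least positive element of the support of a $K$-ambiguity. For every integer $r\ge0$,*
$$|F\cap[1,2rK+f]|\ge r+1.\tag{2}$$
*Consequently, the ULA $[0,M]$ is $(K,r)$-robust if and only if $M\ge(2r+1)K$.*

*Proof.* Suppose that (2) fails. Then
$$G=\{t\in[0,2rK]:\ t\in F\ \text{ or }\ t+f\in F\}$$
has at most $2r$ elements, and it contains $0$. For $b=0,\dots,K$, let $t_b$ be the least nonnegative integer outside $\bigcup_{a<b}(t_a+G)$. These integers increase strictly, and $t_b\le2rb$. For $a<b$, the difference $t_b-t_a$ thus lies in $[1,2rK]\setminus G$. This contradicts Lemma 1(b).

Since $f\le K$ by Lemma 1(c), condition (1) holds when $M\ge(2r+1)K$. Necessity follows from Theorem 1. $\square$

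### 3.1. Extension to Failure of the Reference Sensor

If sensor $0$ fails as well, any positive multiple of the identity can be added to a solution, so some regularization is needed. Minimizing the trace suffices for every $(K,r)$-robust array that contains $[0,(r+1)K]$. This includes all the robust arrays constructed here.

To see this, let $\mathbf T$ be a minimizer. The matrix $\mathbf T-\mathcal T_N(\mathbf y_{\rm full})$ has a constant diagonal $\tau\le0$ and at most $K$ negative eigenvalues. The greedy choice above, with $G=\mathbb E\cup\{0\}$, gives $K+1$ indices in $[0,(r+1)K]$ whose positive differences are all observed. The principal submatrix on these indices is $\tau\mathbf I_{K+1}$. Hence $\tau=0$, and robustness applies.

## 4. THE PRICE IN SENSORS: ASYMPTOTICALLY HALF OF THE ULA IS REDUNDANT

The ULA uses about twice as many sensors as Theorem 1 demands. The cause is the comb, whose support has density $1/(2K)$. We will show that every ambiguity with density noticeably below $1/K$ on a long interval is similarly supported on the multiples of a large integer.

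The first lemma is a counting procedure. Let $0\le L\le M$, and let $J_0\subseteq[0,L-1]$ be isotropic of rank $k_0$. Visit $t=L,\dots,M$ in order, and add $t$ whenever the set stays isotropic. Call the result $J$.

**Lemma 2.** *Suppose $|F\cap[1,M]|\le\rho$. Let $R$ be the number of $t\in[L,M]$ with $t-a\in F$ for some $a\in J_0$. Then*
$$M+1-L\le|J\setminus J_0|+R+(K-k_0)\rho.\tag{3}$$

*Proof.* Call an added element a pivot if it raises the rank. By Lemma 1(a), there are at most $K-k_0$ pivots. If $t$ is rejected, then $\mathbf v_t$ is not orthogonal to the current span, which is generated by $J_0$ and the earlier pivots. So either $R$ counts $t$, or $t-a\in F\cap[1,M]$ for a pivot $a$. Each pivot accounts for at most $\rho$ rejections. $\square$

The second lemma shows that, at a given rank, additional distinct columns force the column supports to overlap. The *weight* of a row or column is its number of nonzero entries. We count with reciprocal weights, as in the Caro–Wei bound [14].

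**Lemma 3.** *Let a matrix of rank $k$ have $m$ nonzero, pairwise non-proportional columns, each of weight at most $\rho$. Suppose that its rows of weight at most $w$ span its row space. Then the number $R$ of nonzero rows satisfies*
$$\frac R\rho+\frac{m-k}{w}\le k.$$

*Proof.* Scan the rows in order of nondecreasing weight, keeping each row that is independent of those already kept. This gives $k$ basis rows, each of weight at most $w$. Every row is a combination of basis rows of no larger weight.

Let $\mu_a$ be the least weight of a row that is nonzero in column $a$. By the last observation, some basis row of weight $\mu_a$ is nonzero in column $a$. Columns whose restrictions to the basis rows are proportional are themselves proportional. Hence at most $k$ columns meet only one basis row, and at least $m-k$ columns meet a second one.

Give mass $1/\mu$ to each nonzero entry of a row of weight $\mu$, so that each nonzero row has mass one. Summing by columns, first over the basis rows and then over all rows, gives
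$$k\ge\sum_a\frac1{\mu_a}+\frac{m-k}{w},\qquad R\le\rho\sum_a\frac1{\mu_a}.$$
Together these prove the claim. $\square$

**Theorem 3.** *Let $0<\varepsilon<1$ and $C_\varepsilon=\lceil3/\varepsilon\rceil^{7/\varepsilon^2}$. Suppose that a $K$-ambiguity satisfies*
$$|F\cap[1,M]|\le(1-\varepsilon)M/K\quad\text{for some integer }M\ge28K/\varepsilon^3.$$
*Then its entire support lies in $d\mathbb Z$ for an integer $d$ with $K/C_\varepsilon<d\le K$.*

*Proof.* Put $\rho=(1-\varepsilon)M/K$.

*Step 1: $h$ has few terms.* Apply (3) with $L=0$ and $J_0=\emptyset$. This gives $|J|\ge\varepsilon(M+1)$. By Lemma 1(a), any $n$ consecutive integers contain at most $K$ elements of $J$, so
$$\varepsilon(M+1)\le K(M+1)/n+K.$$
Since $K\le\varepsilon(M+1)/2$, we obtain $n\le2K/\varepsilon$.

*Step 2: $F$ is periodic.* Set $L=\lceil6K/\varepsilon^2\rceil$, so that
$$n\le L\le7K/\varepsilon^2\le\varepsilon M/4.$$
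Suppose that $\mathbf v_0,\dots,\mathbf v_{L-1}$ are pairwise non-proportional. Choose an isotropic $J_0\subseteq[0,L-1]$ of the largest possible size $m$, and extend it to $J$ as in Lemma 2. Isotropy is invariant under translation, so $J$ has at most $m$ elements among any $L$ consecutive integers. Thus $|J\setminus J_0|\le mM/L$.

Consider the matrix
$$\mathbf H=[\langle\mathbf v_t,\mathbf v_a\rangle]_{t\in[L,M],\ a\in J_0}.$$
It has $R$ nonzero rows, and its columns have weight at most $\rho$.

Let $p=\lfloor M/(L+n)\rfloor\ge1$. Among $p$ disjoint intervals of length $L+n$ in $[1,M]$, one contains at most $\rho/p$ elements of $F$. Call it $[b+1,b+L+n]$. The $n$ rows with $t\in[b+L+1,b+L+n]$ then have weight at most $\rho/p$.

The corresponding vectors $\mathbf v_t$ form a basis, so these rows span the row space. Since the form is nondegenerate, it also follows that $\mathbf H$ has rank $k_0$ and that its columns are nonzero and pairwise non-proportional. Lemma 3 with $w=\rho/p$ gives
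$$R\le k_0\rho-p(m-k_0).$$
Substitute this into (3), and use $m\le L$ and $M/(L+n)-1<p\le M/L$:
$$\varepsilon M<L+m\Big(\frac ML-p\Big)+pK\le L+(M-pL)+pK\le2L+\frac{M(n+K)}L.$$
We have $2L\le\varepsilon M/2$. Since $n+K\le3K/\varepsilon$, the last term is also at most $\varepsilon M/2$. This is a contradiction.

Hence, for some $1\le q<L$, all the numbers $e^{jq\omega_l}$ have a common value $\lambda$. Then $h(t+q)=\lambda h(t)$, and $F$ is the preimage of a set $\bar F\subset\mathbb Z/q\mathbb Z$. Write $s=|\bar F|\ge1$. From $s\lfloor M/q\rfloor\le\rho$ and $q\le\varepsilon M/4$, we get
$$\frac{sK}{q}\le\frac{1-\varepsilon}{1-\varepsilon/4}\le1-\frac{3\varepsilon}4.\tag{4}$$
In particular, $q>K$ and $s<7/\varepsilon^2$.

*Step 3: $F$ has a large common divisor.* Let $d=\gcd F$. It divides $q$, and $d\le K$ by Lemma 1(c). Put $Q=\lceil3/\varepsilon\rceil$. It suffices to prove $q/d\le Q^s$, since then $d>K/C_\varepsilon$.

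Suppose that $q/d>Q^s$. Divide the $s$-dimensional unit cube into $Q^s$ half-open boxes of side $1/Q$. Two of the points $(uf/q\bmod1)_{f\in\bar F}$, for integers $0\le u<q/d$, share a box. Subtracting them gives an integer $0<u<q/d$ such that
$$uf/q\equiv\phi(f)\pmod 1,\qquad|\phi(f)|<1/Q\qquad(f\in\bar F).$$
The real function $\phi$ is odd. It is not identically zero, because otherwise $q$ would divide $ud$. Choose $f^*\in\bar F$ maximizing $\phi$, so that $\phi(f^*)>0$, and define
$$G=\{f\in\bar F:\phi(f)\ge0\}\ \cup\ \{f-f^*:f\in\bar F,\ \phi(f)=\phi(f^*)\}.$$
By oddness, the second set is no larger than $\{f\in\bar F:\phi(f)<0\}$. Thus $|G|\le s$. Also $0\in G$.

For $t\in\mathbb Z/q\mathbb Z$, let $\psi(t)$ be the fractional part of $ut/q$. Let $Y=\{t:\psi(t)\le1-2/Q\}$. The values of $\psi$ are equally spaced around the circle, include $0$, and are taken equally often. By (4),
$$|Y|\ge(1-2/Q)q\ge(1-2\varepsilon/3)q>sK.$$
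We can therefore choose $t_0,\dots,t_K$ in turn, with $t_b$ minimizing $\psi$ on $Y\setminus\bigcup_{a<b}(t_a+G)$.

Fix $a<b$. By construction, $t_b-t_a\notin G$, and $\Delta=\psi(t_b)-\psi(t_a)$ satisfies $0\le\Delta\le1-2/Q$. We check the two conditions of Lemma 1(b).

- If $t_b-t_a=f\in\bar F$, then $\Delta-\phi(f)$ is an integer of absolute value less than one. So $\phi(f)=\Delta\ge0$ and $t_b-t_a\in G$, which is false.
- If $t_b-t_a+f^*=f\in\bar F$, then $\Delta+(\phi(f^*)-\phi(f))$ is an integer less than one, and both summands are nonnegative. So $\phi(f)=\phi(f^*)$ and again $t_b-t_a\in G$, which is false.

Integer representatives of $t_0,\dots,t_K$ and $f^*$ now contradict Lemma 1(b). $\square$

Theorem 3 tells us where the outer sensors belong. Define
$$\mathbb S_\varepsilon=\Big[0,\Big\lceil\frac{rK}{1-\varepsilon}\Big\rceil\Big]\ \cup\ \big\{ud\le(2r+1)K:\ u,d\in\mathbb N,\ K/C_\varepsilon<d\le K\big\}.$$
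The outer part is small because few integers have a divisor of a prescribed size. We use the following theorem of Ford [15, Corollary 2]. For $1\le y\le x/2$, the number of positive integers up to $x$ with a divisor $d$ satisfying $y<d\le2y$ is
$$O\!\left(\frac{x}{(\log W)^{\delta}(\log\log W)^{3/2}}\right),\qquad W=\min(y,x/y)+3,\tag{5}$$
where $\delta=1-(1+\log\log2)/\log2=0.086\ldots$

**Theorem 4.** *If $0<\varepsilon\le1/2$ and $r\ge28/\varepsilon^3$, then $\mathbb S_\varepsilon$ is $(K,r)$-robust and has the minimum aperture $(2r+1)K$. If $Z=\min(K,r)$ is sufficiently large, the choice $\varepsilon=(\log Z)^{-\delta/3}$ is admissible and gives*
$$|\mathbb S_\varepsilon|\le\big(1+O((\log Z)^{-\delta/3})\big)\,rK$$
*with an absolute implied constant. Hence the minimum sizes of $(K,r)$-robust and of $(K,r)$-identifiable arrays are both $(1+o(1))rK$ as $Z\to\infty$.*

*Proof.* Let $M=\lceil rK/(1-\varepsilon)\rceil$. Then $28K/\varepsilon^3\le M\le2rK$, and the largest element of $\mathbb S_\varepsilon$ is $(2r+1)K$.

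We verify (1). If $|F\cap[1,M]|\ge r+1$, there is nothing to prove. Otherwise Theorem 3 gives $F\subseteq d\mathbb Z$ with $K/C_\varepsilon<d\le K$. Every element of $F\cap[1,(2r+1)K]$ is then a sensor. By Theorem 2, there are at least $r+1$ such elements.

For the stated $\varepsilon$ and large $Z$, we have $\varepsilon\le1/2$ and $r\ge28/\varepsilon^3$. The inner ULA has $(1+O(\varepsilon))rK$ sensors, and
$$\log C_\varepsilon=O\big((\log Z)^{2\delta/3}\log\log Z\big)=o(\log Z).$$
Cover the range of $d$ by $\lceil\log_2C_\varepsilon\rceil$ ranges $y<d\le2y$ with $K/(2C_\varepsilon)\le y\le K/2$. Apply (5) to each with $x=(2r+1)K$, noting that $W\ge\sqrt Z$. The number of outer sensors is therefore
$$O\!\left(\frac{rK\log C_\varepsilon}{(\log Z)^\delta(\log\log Z)^{3/2}}\right)=O(\varepsilon rK).$$
Theorem 1 supplies the matching lower bound. $\square$

## 5. EXAMPLES

The error term in Theorem 4 decays very slowly, so that theorem is a limit law and not a design for small arrays. The following two examples need no asymptotics.

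**Nested arrays.** The array of [3] is $[0,M-1]\cup\{m(M+1)-1\}_{m=1}^M$. It contains $[0,M]$, so it is $(K,r)$-robust when $M\ge(2r+1)K$.

If $\gcd(K,M+1)>1$, no outer sensor is a multiple of $K$. The comb in Theorem 1 then shows that this condition is also necessary, for any method. For odd $M$ and $K\ge2$, apply this to whichever of $K$ and $K-1$ is even. Such a nested array needs at least $(4r+2)(K-1)$ sensors, which is asymptotically four times the optimum.

**One failure.** For every $K$, the array
$$[0,2K]\ \cup\ \{(2\lfloor K/d\rfloor+1)d:\ d\in[1,K]\}$$
is $(K,1)$-robust.

To check (1), we may assume $F\cap[1,2K]=\{d\}$, where $d\le K$. Lemma 2 with $M=2K$, $L=0$ and $\rho=1$ gives an isotropic subset of $[0,2K]$ with at least $K+1$ elements. Its vectors are dependent by Lemma 1(a), so $n\le2K$.

The sum $h(t)(e^{2\pi jt/d}-1)$ has at most $4K$ terms and vanishes on $[-2K,2K]$, so it vanishes identically. The coefficients of $h$ are thus invariant under a frequency shift by $2\pi/d$. Consequently $u\mapsto h(ud)$ is a $\lfloor K/d\rfloor$-ambiguity that is nonzero at $u=1$. By (2), it is nonzero at a second positive integer $u\le2\lfloor K/d\rfloor+1$. Since $ud>2K$, equality holds, and $ud$ is a sensor.

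Beyond $5K/2$, this array contains only multiples of three. It therefore has at most $8K/3+2$ sensors, against $3K+1$ for the ULA. For $K=10$, it is $[0,22]\cup\{24,25,27,30\}$.

## 6. CONCLUSION

For noiseless positive sources and a surviving reference sensor, tolerating $r$ known failures on the half-wavelength grid requires aperture exactly $(2r+1)K$. It requires $(1+o(1))rK$ sensors when both $K$ and $r$ grow. A feasibility search on one explicit array meets both limits, so regularization improves neither. The sharp sensor count for fixed $r$ and the stability of these arrays under noise remain open.
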